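# Sharp degree thresholds for profiled Pennington-Worah matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed odd polynomial $h$, Dabo and Male proved that $Y(h)=N_2^{-1/2}h[\{WX/\sqrt{N_0}\}]$ is traffic equivalent to a "linear plus chaos" model, in which the Hermite polynomials contribute independent Gaussian noises. We determine how fast the degree $d$ of $h$ may grow with the size $N$. Here $W$ and $X$ have proportional sizes, independent entries with all moments, and bounded non-degenerate variance profiles, and $h$ is odd with bounded Gaussian $L^2$ norm. For sub-Gaussian entries, the traffic equivalence persists if $d=o(\log N)$. The nonlinear part of $Y(h)$ has the outliers of its Gaussian counterpart if $d-\theta_*\log N-\theta_*'\log\log N\to-\infty$, for explicit constants $\theta_*\approx0.2786$ and $\theta_*'\approx0.2294$. The singular value distribution is the predicted one if $(d-\frac12\log N)/(\log N)^{1/3}\to-\infty$. Each of the three conditions is necessary, already for constant profiles. For constant profiles and degree $\theta\log N$ with $\theta>1/2$, the Hermite noises are coupled by the discrete sine kernel, and we construct a polynomial for which no linear plus Gaussian model has the right distribution.

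Primary 15B52, 60B20; Keywords: Traffic Probability, Large Random Matrices, Hermite Polynomials

**Notations:** We set $N=N_0+N_1+N_2$ and $L=\log N$, and each $N_i/N$ has a positive limit. Entry-wise evaluation and product are written $h[\{A\}]$ and $A\circ B$. The variable $\xi$ is standard Gaussian, with density $\omega$. For an $N_1\times N_2$ matrix $A$, the $N_1$ eigenvalues of $\sqrt{AA^t}$ form the set $\mathrm{sp}(A)$ and have empirical distribution $\mu_A$. The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$. We write $x\prec a$, or $x=O_\prec(a)$, when $\mathbb E[|x|^q]^{1/q}=O(N^\varepsilon a)$ for all $q\geq 1$ and $\varepsilon>0$; for matrices this refers to the operator norm. Estimates are uniform in the matrix indices.

## 1 Introduction

This article concerns the nonlinear random matrices that Jeffrey Pennington and Pratik Worah proposed as a model for one layer of a neural network [PW17].

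**Definition 1.1.** For $W\in\mathbb R^{N_1\times N_0}$, $X\in\mathbb R^{N_0\times N_2}$ and $h:\mathbb R\to\mathbb R$, the *Pennington-Worah matrix* is
$$Y(h)=\frac1{\sqrt{N_2}}\,h[\{Z\}],\qquad Z=\frac{WX}{\sqrt{N_0}}.$$

Lucas Benigni and Sandrine Péché obtained its limiting distribution and its largest singular value for i.i.d. entries and analytic $h$ [BP21, BP22]. Péché observed that the limit is that of a multiple of $WX$ plus an independent Gaussian matrix [Péc19]. Issa Dabo and Camille Male extended this *linear plus chaos* description to variance profiles, and found the joint behavior of the noises [DM24]. For i.i.d. entries their result takes the following form, where $p_m$ is the orthonormal Hermite polynomial of degree $m$.

**Theorem 1.2** ([DM24]). *Let $W,X$ be independent, with i.i.d. centered entries of variance one having all moments. Then $(Y(p_1),Y(p_3),Y(p_5),\dots)$ is traffic equivalent to*
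$$\Big(\frac{W^{\rm Gau}X^{\rm Gau}}{\sqrt{N_0N_2}},\ \frac{G_3}{\sqrt{N_2}}+B,\ \frac{G_5}{\sqrt{N_2}},\ \dots\Big),$$
*where $W^{\rm Gau},X^{\rm Gau},G_3,G_5,\dots$ are independent standard Gaussian matrices and $B$ is deterministic of rank at most one.*

Two matrices thus generate an infinite sequence of independent noises, provided the degree is fixed before $N$ grows. We ask how much of this sequence exists at size $N$.

1. **Range of the equivalence.** Up to which degree is the description valid? The paper [DM24] discusses three notions of equivalence. Theorem 3.1 gives a sharp condition for each, and the three conditions differ. For outliers, we treat the matrix without its linear part.
2. **Coupling of the noises.** Dabo and Male ask which functions give independent noises and which give coupled ones. In bounded degree, orthogonality decides. Theorem 3.2 shows that above degree $\frac12\log N$ the noises of the Hermite polynomials themselves are coupled, so strongly that each can be predicted from the preceding ones.
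3. **Nature of the chaos.** Can the description be repaired above $\frac12\log N$ by changing its coefficients? The second part of Theorem 3.2 shows that it cannot.

## 2 Hypotheses and notions of equivalence

### 2.1 Matrix model and Gaussian equivalent

#### 2.1.1 Profiled matrices

**Hypothesis 2.1.** We have $W=\Gamma_w\circ W'$ and $X=\Gamma_x\circ X'$, where:

1. $W'$ and $X'$ are independent. Each has i.i.d. real entries with mean zero, variance one and all moments finite, whose law does not depend on $N$.
2. $\Gamma_w$ and $\Gamma_x$ are deterministic with uniformly bounded entries, and the variances $\sigma_{ij}^2=\mathbb E[Z_{ij}^2]$ are uniformly bounded away from zero.

The profiles are *constant* when all their entries equal one. We set $U_{ij}=Z_{ij}/\sigma_{ij}$.

#### 2.1.2 Hermite polynomials

Set $\phi_m=p_m\sqrt\omega$, $K_d(u)=\sum_{m\le d}p_m(u)^2$ and $\mathcal K_d(u,v)=\sum_{m\le d}\phi_m(u)\phi_m(v)$. We use the following classical facts, for which we refer to [Sze75, Chapters 5, 6 and Theorem 8.22.9], [AGZ10, Lemma 3.7.2] and [LL09].

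**(H1)** We have $up_m=\sqrt{m+1}\,p_{m+1}+\sqrt m\,p_{m-1}$ and $p_m'=\sqrt m\,p_{m-1}$. The zeros of $p_m$ lie in $(-2\sqrt m,2\sqrt m)$. Cramér's inequality gives $|\phi_m|\le1$.

**(H2)** By Mehler's formula, $K_d(u)\le r^{-d}(1-r^2)^{-1/2}e^{ru^2/(1+r)}$ for $0<r<1$.

**(H3)** If $m\to\infty$ and $u/\sqrt m$ stays in a compact subset of $(2,\infty)$, then
$$p_m(u)^2\asymp m^{-1/2}\min_{0<r<1}r^{-m-1/2}e^{ru^2/(1+r)}.$$
The minimizer solves $r/(1+r)^2=(m+\frac12)/u^2$.

**(H4)** Locally uniformly in $s$, we have $m^{1/12}\phi_m(2\sqrt m+sm^{-1/6})\to\mathrm{Ai}(s)$. The Airy function is positive on $[0,\infty)$.

**(H5)** The Christoffel-Darboux formula gives $|\mathcal K_d(u,v)|\le2\sqrt{d+1}/|u-v|$. If $v/\sqrt d$ converges in $(-2,2)$, then $\varrho:=\mathcal K_d(v,v)\sim\sqrt{4d-v^2}/(2\pi)$, and $\varrho^{-1}\mathcal K_d(v+s/\varrho,v)\to\frac{\sin\pi s}{\pi s}$ locally uniformly in $s$.

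#### 2.1.3 The linear plus chaos model

It is convenient to let the function depend on the entry. For an *array* $f=(f_{ij})$ of functions, we set $Y(f)_{ij}=N_2^{-1/2}f_{ij}(Z_{ij})$ and
$$\|f\|_2=\max_{i,j}\mathbb E[f_{ij}(\sigma_{ij}\xi)^2]^{1/2},\qquad \|f\|_\infty=\max_{i,j}\|f_{ij}\|_\infty,\qquad c_m(f)_{ij}=\mathbb E[f_{ij}(\sigma_{ij}\xi)p_m(\xi)].$$
Integration by parts gives $\mathbb E[f_{ij}^{(m)}(\sigma_{ij}\xi)]=\sqrt{m!}\,\sigma_{ij}^{-m}c_m(f)_{ij}$.

**Definition 2.2.** Let $U^{\rm Gau}$ be built like $U$ from standard Gaussian matrices, and let $G_3,G_4,\dots$ be further independent standard Gaussian matrices. For an odd array $f$, we set $Y^{\rm lin}(f)=N_2^{-1/2}c_1(f)\circ U$ and $Y^\lozenge=Y^{\lozenge\rm lin}+Y^{\lozenge\rm per}+Y^{\lozenge\rm def}$, where
$$Y^{\lozenge\rm lin}(f)=\frac{c_1(f)\circ U^{\rm Gau}}{\sqrt{N_2}},\qquad Y^{\lozenge\rm per}(f)=\sum_{m\ge3}\frac{c_m(f)\circ G_m}{\sqrt{N_2}},\qquad Y^{\lozenge\rm def}(f)_{ij}=\frac{\mathbb E[U_{ij}^3]\,c_3(f)_{ij}}{\sqrt{6N_2}}.$$

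This is the model of [DM24, Theorem 3.1], with normalizing factors chosen so that the entries have the correct variance. When $\|f\|_2=O(1)$, the deformation has entries $O(1/N)$.

### 2.2 Three equivalences

A *test graph* is a finite connected bipartite multigraph $T=(V_1\sqcup V_2,E)$. Given matrices $(A_e)_{e\in E}$, we set as in [Mal20]
$$\tau_N[T]=\frac1N\,\mathbb E\sum_\varphi\prod_{e\in E}A_e(\varphi(e)),$$
where $\varphi$ runs over the maps sending $V_1$ to row indices and $V_2$ to column indices.

**Definition 2.3.** Two collections of matrices with the same index set are *traffic equivalent* if, for each test graph and each labeling of its edges (which may depend on $N$), the two values of $\tau_N[T]$ differ by $o(1)$.

Two matrices $A,B$ are *spectral equivalent* if the bounded Lipschitz distance between $\mu_A$ and $\mu_B$ tends to zero in probability. They are *strongly spectral equivalent* if, in addition, the Hausdorff distance between $\mathrm{sp}(A)$ and $\mathrm{sp}(B)$ does.

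Since we compare differences, the profiles need not converge. A matrix is *negligible* if it is the sum of a matrix of rank $o(N)$ and a matrix of squared Frobenius norm $o(N)$, in probability. By the rank and Hoffman-Wielandt inequalities, adding a negligible matrix preserves spectral equivalence.

## 3 Presentation of the results

### 3.1 Statement of the results

Let $\mathcal H_d$ be the set of odd real polynomials $h$ of degree at most $d$ with $\|h\|_2\le1$. Let $\rho\approx0.0815$ be the unique solution in $(0,1)$ of $4\rho\log(1/\rho)=(1-3\rho)(1+\rho)$, and set
$$\theta_*=\frac{4\rho}{(1+\rho)^2},\qquad\theta_*'=\frac{1+3\rho}{2(1+\rho)\log(1/\rho)},\qquad d^*=\theta_*\log N+\theta_*'\log\log N.$$

**Theorem 3.1.** *Assume Hypothesis 2.1 and let $d=d_N\geq 1$.*

1. *If $d/\log N\to0$ and the entries of $W',X'$ are sub-Gaussian, then $(Y(h))_{h\in\mathcal H_d}$ is traffic equivalent to $(Y^\lozenge(h))_{h\in\mathcal H_d}$.*
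2. *If $d-d^*\to-\infty$, then for every sequence $h\in\mathcal H_d$, the matrix $Y(h)-Y^{\rm lin}(h)$ is strongly spectral equivalent to $Y^{\lozenge\rm per}(h)+Y^{\lozenge\rm def}(h)$.*
3. *If $(d-\frac12\log N)/(\log N)^{1/3}\to-\infty$, then for every sequence $h\in\mathcal H_d$, the matrix $Y(h)$ is spectral equivalent to $Y^\lozenge(h)$.*

*Conversely, take constant profiles and any entry laws allowed by Hypothesis 2.1. In each item, if the condition on $d$ fails, then the conclusion fails.*

The counterexamples are orthogonal to $p_1$ and $p_3$, so their predicted equivalent is simply a standard Gaussian matrix divided by $\sqrt{N_2}$. Our second theorem describes what happens past the last threshold.

**Theorem 3.2.** *Assume Hypothesis 2.1 with constant profiles, and fix $\theta>1/2$.*

1. *Let $m\sim\theta\log N$ be odd and set $\alpha=\arcsin(1/\sqrt{2\theta})$. After a negligible perturbation of each matrix, $(Y(p_{m+2k}))_{k\in\mathbb Z}$ is traffic equivalent, for fixed labels $k$, to $(H_k/\sqrt{N_2})_{k\in\mathbb Z}$. Here the sequences $(H_k(i,j))_k$ are i.i.d. centered Gaussian, with covariance $S(k-l)$ given by*
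$$S(0)=\frac{2\alpha}\pi,\qquad S(k)=(-1)^k\,\frac{\sin(2\alpha k)}{\pi k}.$$
*Moreover, each fixed finite combination $\sum_ka_kY(p_{m+2k})$ is spectral equivalent to $\sum_ka_kH_k/\sqrt{N_2}$.*

2. *There are polynomials $h\in\mathcal H_{\lfloor\theta\log N\rfloor}$ such that $\mathbb E\mu_{Y(h)}$ is tight and all its limit points have unbounded support. Hence, whatever the real sequences $a_N,b_N$, the matrix $Y(h)$ is not spectral equivalent to $(a_NU^{\rm Gau}+b_NG_3)/\sqrt{N_2}$.*

**Example 3.3.** The spectral density of $S$ is the indicator of the arc $[\pi-2\alpha,\pi+2\alpha]$, which is not the whole circle. By the Szegő-Kolmogorov theorem, $H_0$ lies in the closed span of $H_{-1},H_{-2},\dots$. So for every $\varepsilon>0$, some finite combination $Y(p_m)-\sum_{k\ge1}a_kY(p_{m-2k})$ has a Marchenko-Pastur limit of variance less than $\varepsilon$. Independent noises would give a variance of at least one.

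### 3.2 Heuristic and comments

If $h$ has degree $d$, the measure $h^2\omega$ essentially lives on $[-2\sqrt d,2\sqrt d]$. Each equivalence is sensitive to a different range of values of $U_{ij}$.

1. Expected traces of arbitrary test graphs detect every event of polynomially small probability, and so every value $A\sqrt L$.
2. Outliers detect the largest entry of $U$, which is about $2\sqrt L$. At this point $p_m$ reaches the size $\sqrt N$ when $m=d^*+O(1)$.
3. The singular value distribution only detects the values that occur in a typical row, which are at most $\sqrt{2L}$. Variance is lost once $2\sqrt d>\sqrt{2L}$, and the Hermite polynomials are not orthogonal on the remaining interval.

These obstructions would be the same if $U$ had independent entries. Most of the proof consists in showing that the dependence creates no earlier obstruction, although $h$ takes values as large as $\sqrt N$.

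### 3.3 Relation with earlier work

The moment computation of [BP21] allows degrees $O(\log N/\log\log N)$, in order to approximate a fixed analytic function. Xiuyuan Cheng and Amit Singer [CS13] allow size-dependent kernels whose orthogonal expansions have uniformly small tails, which excludes $p_m$ with $m\to\infty$. Norms for fixed nonlinearities are studied in [FM19, BP22]. See [FMPW26] for local laws, and [BDM26] for Hausdorff comparisons in other nonlinear models. Alice Guionnet and Vanessa Piccolo [GP25] obtain new limits from heavy-tailed weights, whereas in Theorem 3.2 the weights may be bounded. We know of no earlier sharp condition on the degree.

The pseudo-cacti of Lemma 4.3 are those of [BP21, DM24]. We reach them through an Edgeworth expansion for smooth functions [GH78, Bar86], whose number of terms does not depend on the degree. For outliers we combine Lindeberg's method (see [Cha06]) with a theorem of Tatiana Brailovskaya and Ramon van Handel [BvH24]. That one large entry creates an outlier is classical, see [ABP09]. Gram matrices of restricted Hermite functions, and their link with the discrete sine kernel, appear in the work of Alexei Borodin and Grigori Olshanski [BO07].

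## 4 Asymptotic traffic distribution

### 4.1 An expansion around independent entries

Write $Z=\sum_{k=1}^{N_0}\zeta_k$ with $\zeta_k(i,j)=W_{ik}X_{kj}/\sqrt{N_0}$. Each $\zeta_k$ has rank at most one and uncorrelated entries. Let $\zeta_k'$ be independent matrices with independent centered Gaussian entries of the same variances, and set
$$Z^{(k)}=\sum_{l\le k}\zeta_l+\sum_{l>k}\zeta_l',\qquad 0\le k\le N_0.$$
All estimates below are uniform in $k$.

Fix a set $\mathcal E$ of boundedly many positions $(i,j)$, seen as the edges of a simple bipartite graph. Let $z=(Z^{(k)}_e)_{e\in\mathcal E}$, and let $\gamma$ have independent centered Gaussian coordinates of variances $\sigma_e^2$. A multi-index $\beta\in\mathbb N^{\mathcal E}$ is seen as a multigraph, and $\kappa_\beta$ is the corresponding joint cumulant of $z$. Cumulants are additive, so
$$\kappa_\beta=O(N^{1-|\beta|/2}).\tag{4.1}$$
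By independence and centering, $\kappa_\beta=0$ unless $\beta$ is connected and has no vertex of degree one. We call such a $\beta$ with $|\beta|\ge3$ a *block*.

**Lemma 4.1.** *Let $R\ge2$, and let $F$ be smooth with derivatives of polynomial growth. Then*
$$\mathbb EF(z)=\sum_{\ell=0}^{R-1}\frac1{\ell!}\sum_{\beta_1,\dots,\beta_\ell}\ \prod_{a=1}^\ell\frac{\kappa_{\beta_a}}{\beta_a!}\ \mathbb E\big[\partial^{\beta_1+\dots+\beta_\ell}F(\gamma)\big]+O\Big(N^{-R/2}\max_{R+2\le|\nu|\le(R+1)^2}\|\partial^\nu F\|_\infty\Big),$$
*where the $\beta_a$ run over the blocks of size at most $R+1$.*

*Proof.* For a random vector $\zeta$ we have the cumulant expansion
$$\mathbb E[\zeta_e\psi(\zeta)]=\sum_{|\beta|\le R}\frac{\kappa_{\beta+e}(\zeta)}{\beta!}\mathbb E[\partial^\beta\psi(\zeta)]+O\Big(\mathbb E|\zeta|^{R+2}\max_{|\nu|=R+1}\|\partial^\nu\psi\|_\infty\Big).$$
It is exact for polynomials of degree at most $R$, and follows in general from Taylor's formula.

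Let $z_t=\sqrt t\,z+\sqrt{1-t}\,\gamma$, with $\gamma$ independent of $z$. Differentiate $\mathbb EF(z_t)$ and apply the expansion to each of the $N_0$ summands of $z$. The second-order terms cancel with those of $\gamma$, and we get
$$\mathbb EF(z_t)=\mathbb EF(\gamma)+\sum_{3\le|\beta|\le R+1}\frac{\kappa_\beta}{\beta!}\int_0^t\mathbb E[\partial^\beta F(z_s)]\,\mathrm d(s^{|\beta|/2})+O\Big(N^{-R/2}\max_{|\nu|=R+2}\|\partial^\nu F\|_\infty\Big).$$
Iterate this identity $R$ times, starting from $t=1$. The iterated integrals for the $\ell!$ orderings of $(\beta_1,\dots,\beta_\ell)$ sum to one. By (4.1), the terms with $R$ cumulants go into the error. ∎

**Corollary 4.2.**

1. *Suppose that, for some fixed $A$, the function $F$ and each of its derivatives are $O(N^A)$ in supremum norm. Then for every $D$,*
$$\mathbb EF(z)-\mathbb EF(\gamma)=O\big(N^{-1/3}\,\mathbb E|F(\gamma)|+N^{-D}\big).$$
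2. *Let $J$ be an interval, possibly unbounded, of length at least $c/\sqrt L$ and with left endpoint in $[1,C\sqrt L]$. Set $q_J=\mathbb P(|\xi|\in J)$. For distinct positions $e,e'$,*
$$\mathbb P(|U_e|\in J)\sim q_J,\qquad\mathbb P(|U_e|\in J,\ |U_{e'}|\in J)\sim q_J^2.$$

*Proof.* In Lemma 4.1, the terms with $\ell\ge1$ have coefficients $O(N^{-1/2})$. Integration by parts writes $\mathbb E\,\partial^\nu F(\gamma)$ as the expectation of $F(\gamma)$ times a polynomial in $\gamma$. This polynomial is $L^{O(1)}$ when $|\gamma|\le L$, and the event $|\gamma|>L$ contributes $O(N^{-D})$. Taking $R$ large proves the first item.

For the second, bound the indicator of $J$ above and below by smooth functions with transitions of width $1/L$. Moving the endpoints by $1/L$ multiplies $q_J$ by $1+o(1)$, and $q_J\ge N^{-O(1)}$. So the first item applies. ∎

### 4.2 Support of the leading term

Assume now that the graph $\mathcal E$ is connected, with vertex set $V$, and split it as $\mathcal E=\mathcal E_1\sqcup\mathcal E_2$. The two parts will be the simple and the multiple edges of a test graph. We call $\mathcal E$ *admissible* if it is a pseudo-cactus (each edge lies on at most one simple cycle) and no edge of $\mathcal E_2$ lies on a cycle.

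**Lemma 4.3.** *Let $F(z)=\prod_eF_e(z_e)$. Assume either that the $F_e$ are polynomials of bounded degree, or that $\|F_e^{(r)}\|_\infty\prec1$ for all $e$ and $r$. Set $a_e(r)=\mathbb EF_e^{(r)}(\gamma_e)$, and assume that for every $r$*
$$a_e(0)\prec N^{-1},\quad a_e(r)\prec N^{-1/2}\quad(e\in\mathcal E_1),\qquad\qquad a_e(r)\prec N^{-1}\quad(e\in\mathcal E_2).$$
*Then $\mathbb EF(z)\prec N^{1-|V|}$.*

*Suppose moreover that $a_e(2)=0$ on $\mathcal E_1$. Then, up to $O_\prec(N^{1/2-|V|})$, the expectation vanishes if $\mathcal E$ is not admissible, and otherwise equals*
$$\prod_{e\in\mathcal E_2}a_e(0)\prod_{\text{cut edges }e\in\mathcal E_1}\Big(a_e(0)+\frac{\mathbb E[z_e^3]}6a_e(3)\Big)\prod_{\text{cycles }C}\Big(\kappa_C\prod_{e\in C}a_e(1)\Big).\tag{4.2}$$

*Proof.* Apply Lemma 4.1 with $R>2|V|+|\mathcal E|$, and consider a term $(\beta_1,\dots,\beta_\ell)$. Let $\mathcal D$ consist of $\mathcal E_2$ and of the edges that belong to no block. Start from the graph $(V,\mathcal D)$ and add the blocks one at a time. Suppose that $\beta_a$ brings $s_a$ new edges and lowers the number of connected components by $r_a$.

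Let $\chi\ge0$ be the number of independent cycles of $\mathcal D$. Since $\mathcal E$ is connected, $|V|-1=|\mathcal D|-\chi+\sum_ar_a$. By (4.1) and the assumptions, the term is $O_\prec(N^{1-|V|+\eta})$, where
$$\eta=-\chi+\sum_a\eta_a,\qquad\eta_a=r_a+1-\frac{s_a+|\beta_a|}2.$$

We claim that $\eta_a\le0$. Drop the index $a$, and let $\beta$ have size $b$ and $v$ vertices. All its degrees are at least two, so $v\le b$, with equality only for a simple cycle. Also $r\le s$ and $r\le v-1$. If $r=v-1$, then the vertices of $\beta$ lie in distinct earlier components, and all its edges are new.

- If $r=b-1$, then $\beta$ is a simple cycle of new edges. So $s=b$ and $\eta_a=0$.
- If $r\le b-2$, then $\eta_a=\frac{r-s}2+\frac{r+2-b}2\le0$, with equality exactly when $r=s=b-2$.

This proves the first assertion.

Consider equality in the second case. The block is not a simple cycle, since its last new edge would close the cycle and force $r<s$. Hence $v=b-1=r+1$, and the support of $\beta$ is a tree made of $b-2$ new edges. If $b=3$, then $\beta$ is one edge taken three times. If $b>3$, the tree has at least two pendant edges, each of multiplicity at least two. The total multiplicity is $b$, so these multiplicities equal two.

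When $\eta=0$, all blocks consist of new edges. They are therefore edge-disjoint and contained in $\mathcal E_1$, and a block of the last kind produces a factor $a_e(2)=0$. In the remaining terms, $\mathcal E$ is built from the forest $\mathcal D$ by adding cycles and tripled edges, each joining distinct components. So $\mathcal E$ is admissible, and the blocks are all of its cycles together with some set of tripled cut edges of $\mathcal E_1$.

Conversely, every such family has $\eta=0$ and appears in $\ell!$ orders. Their sum is (4.2). All other nonzero terms have $\eta\le-1/2$. ∎

### 4.3 Arrays that depend on the size

An array $f$ of smooth functions is *tame* if $\|f^{(r)}\|_2\prec1$ and $\|f^{(r)}\|_\infty\prec\sqrt N$ for every $r\ge0$. Derivatives of tame arrays are tame. We write $\bar f_{ij}=\mathbb Ef_{ij}(\sigma_{ij}\xi)$.

**Lemma 4.4.** *If $f$ is tame, then $N_2^{-1/2}\big(f[\{Z^{(k)}\}]-\bar f\big)=O_\prec(1)$.*

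*Proof.* We may assume $\bar f=0$. In the trace of a test graph, group the maps $\varphi$ according to the vertices they identify. This gives finitely many quotient graphs, each summed over $O(N^{|V|})$ injective maps.

For such a map and a position $e$, let $F_e$ be the product of the functions $N_2^{-1/2}f_e$ over the edges sent to $e$. The assumptions of Lemma 4.3 hold: for a multiple edge, use the Leibniz rule, and bound two factors in $L^2$ and the others in $L^\infty$. Hence $\tau_N[T]\prec1$. For the cycle of length $2q$, this bounds the $2q$-th moment of the operator norm by $O_\prec(N)$. Since $q$ is arbitrary, the lemma follows. ∎

**Proposition 4.5.** *Consider finitely many odd tame arrays $f$ with $\|f\|_2=O(1)$ and $\|f\|_\infty=o(\sqrt N)$. Then $(Y(f))_f$ is traffic equivalent to $(Y^\lozenge(f))_f$, and each $Y(f)$ is spectral equivalent to $Y^\lozenge(f)$.*

*This remains true if, in the Gaussian model, we change by a uniform $o(1)$ the coefficients $c_1(f)$, the coefficients $c_3(f)$ of the deformation, and the covariances at each position of the variables $\sqrt{N_2}\,Y^{\lozenge\rm per}(f)_{ij}$.*

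*Proof.* Define $F_e$ as in the previous proof. By oddness $a_e(0)=a_e(2)=0$ on simple edges, so (4.2) applies, with the following factors.

- A double edge with labels $f,g$ gives $N_2^{-1}\mathbb E[f_eg_e(\gamma_e)]=O(1/N)$.
- An edge of higher multiplicity gives $o(1/N)$, because $\|f\|_\infty=o(\sqrt N)$.
- A simple cut edge gives $Y^{\lozenge\rm def}(f)_e=O(1/N)$.
- A cycle $C$ gives $O(N^{1-|C|})$, with $a_e(1)=N_2^{-1/2}c_1(f)_e/\sigma_e$. Every nonempty proper subset of its edges has a vertex of degree one. Hence
$$\kappa_C=N_0^{-|C|/2}\sum_k\prod_{i\in C}\Gamma_w(i,k)^2\prod_{j\in C}\Gamma_x(k,j)^2,$$
which does not depend on the entry laws.

For $Y^\lozenge$, first integrate over the matrices $G_m$. This leaves polynomials $F_e$ in the entries of $U^{\rm Gau}$, to which Lemma 4.3 also applies. Cycles and simple cut edges give the same factors as above. Double edges give the same factors up to $O(N^{-2})$, and edges of higher multiplicity give $O(N^{-3/2})$. So the two expectations differ by $o(N^{1-|V|})$, even after the stated changes. Summing over the injective maps proves the traffic equivalence.

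In particular, the even moments of $\mathbb E\mu_{Y(f)}$ and $\mathbb E\mu_{Y^\lozenge(f)}$ agree asymptotically. By Wick's formula, the latter are polynomials with nonnegative coefficients in the profiles, the coefficients of the linear part, the standard deviations of the noise, and the entries of the deformation. Replacing each of these by a constant upper bound gives a matrix of bounded norm. So the limiting moments grow at most geometrically, and they determine the limit points.

Finally, resampling one row of $W$ or one column of $X$ changes $Y(f)$ by rank at most one. By the bounded differences inequality, $\mu_{Y(f)}$ concentrates around its mean. The same holds for $Y^\lozenge(f)$, where the noise is resampled along with the row. ∎

## 5 Proof of the equivalences

In this section $h$ may be any array of odd polynomials of degree at most $d=O(L)$ with $\|h\|_2\le1$.

### 5.1 Truncation of polynomials

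Set $t_+=\sqrt{2L}$, $t_-=t_+-L^{-1/4}$ and $t_s=\sqrt{4L-\log L+2s}$. For $0\le s\le\log L$ we have $\mathbb P(|\xi|>t_s)\asymp N^{-2}e^{-s}$.

**Lemma 5.1.**

1. *If $(d-L/2)/L^{1/3}\to-\infty$, then $\int_{|u|>t_-}K_d\,\omega\to0$.*
2. *Uniformly for $|m-d^*|\le\log L$ and $0\le s\le\log L$,*
$$p_m(t_s)^2\asymp N\rho^{\,d^*-m}e^{2\rho s/(1+\rho)}.\tag{5.1}$$
3. *If $s\to\infty$, $s\le\log L$ and $d\le d^*-s$, then $\sup_{|u|\le t_s}K_d(u)=o(N)$.*

*Proof.* 1. This is a tail bound for the GUE, of the type found in [AGZ10, Section 3.3]. Since $K_d$ increases with $d$, we may assume $D:=d+1\ge L/4$. By (H1), $\mathbb E[p_m(\xi+x)^2]=\sum_k\binom mk x^{2k}/k!$. Hence
$$\int e^{xu}K_d(u)\omega(u)\,\mathrm du=e^{x^2/2}\sum_k\binom D{k+1}\frac{x^{2k}}{k!}.$$
We have
$$\binom D{k+1}\le\frac{D^{k+1}}{(k+1)!}e^{-k^2/(2D)}\le\frac{D^{k+1}}{(k+1)!}e^{x^2/2-kx/\sqrt D}.$$
With $y=x\sqrt D\,e^{-x/(2\sqrt D)}$, the integral is therefore at most
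$$De^{x^2}\sum_k\frac{y^{2k}}{k!(k+1)!}\le CDy^{-3/2}e^{x^2+2y},$$
by the usual bound on the Bessel function $I_1$. Take $x=D^{1/6}$. Then $y\asymp D^{2/3}$ and $x^2+2y\le2x\sqrt D+1/4$. Markov's inequality bounds the tail integral by $C\exp\big(-D^{1/6}(t_--2\sqrt D)\big)$, which tends to zero.

2\. The minimizer in (H3) is $\rho+O(\log L/L)$. Replacing it by $\rho$ changes the exponent by $O(\log^2L/L)$. The definitions of $\rho$ and $d^*$ give
$$\rho^{-d^*}e^{\rho t_s^2/(1+\rho)}=N\sqrt L\,e^{2\rho s/(1+\rho)},\tag{5.2}$$
and (5.1) follows.

3\. We have $\log(1/\rho)>2$ and $2\rho/(1+\rho)<1/5$. By (H2) and (5.2), the degrees $m\le d^*-\log L$ contribute $O(NL^{1/2-2+1/5})$. For each remaining degree, (H1) shows that $p_m^2\le Ce^{2m}\le N^{0.6}$ on $[0,2\sqrt m]$ and that $p_m^2$ increases afterwards. By (5.1), these degrees contribute $O(N\rho^se^{s/5})+o(N)=o(N)$. ∎

Let $\chi_t:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-t,t]$ and to zero for $|u|\geq t+1/L$, with $\chi_t^{(r)}=O(L^r)$. Define the odd array $h^{[t]}_{ij}(x)=h_{ij}(x)\chi_t(x/\sigma_{ij})$.

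If $P$ has degree at most $d$ and norm at most one in $L^2(\omega)$, then $P^{(r)}$ has norm at most $d^{r/2}$ by (H1). By Cauchy-Schwarz, $P^{(r)}(u)^2\le d^rK_d(u)$. Consequently,
$$\sup_{|u|\le t+1/L}K_d(u)=o(N)\quad\Longrightarrow\quad h^{[t]}\text{ satisfies the assumptions of Proposition 4.5.}\tag{5.3}$$
Moreover, for any levels $t=O(\sqrt L)$, the first item of Corollary 4.2 applies to products of truncated polynomials.

**Lemma 5.2.** *The array $h^{[t_-]}$ satisfies the assumptions of Proposition 4.5. If $\|h^{[t_+]}-h^{[t_-]}\|_2\to0$, then $Y(h)-Y(h^{[t_-]})$ is negligible.*

*Proof.* For $|u|\le t_-+1/L$, (H1) gives $K_d(u)\le(d+1)/\omega(u)\le CLNe^{-L^{1/4}}$, so (5.3) applies.

By Corollary 4.2, the expected number of nonzero entries of $Y(h)-Y(h^{[t_+]})$ is $O(N/\sqrt L)$. By the same corollary, $\mathbb E\|Y(h^{[t_+]})-Y(h^{[t_-]})\|_F^2=o(N)$. ∎

### 5.2 Spectral and traffic equivalence

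Under any of the three conditions of Theorem 3.1, the first item of Lemma 5.1 gives
$$\sup_{t\ge t_-}\|h-h^{[t]}\|_2\to0.\tag{5.4}$$
Item 3 of the theorem then follows from Lemma 5.2 and Proposition 4.5.

For item 1, take $r=\min(1/2,d/u^2)$ in (H2) to get
$$K_d(u)\le2\big(e\max(2,u^2/d)\big)^d.\tag{5.5}$$
Fix a test graph and a constant $A\geq 2$, and let $t=A\sqrt L$. Since $d=o(L)$, the bound (5.5) is $N^{o(1)}$ for $|u|\le t+1$. By (5.3), (5.4) and Proposition 4.5, the truncated labels give the announced value of $\tau_N$.

It remains to remove the truncation. The summands of $U_{ij}$ are sub-exponential, so Bernstein's inequality gives $\mathbb E|U_{ij}|^{2q}\le(Cq)^q$ for $q\le N_0$. By (5.5), $h(Z_{ij})\prec1$. The traces, with or without truncation, therefore have $L^2$ norm $O(N^{|V|+1})$. They coincide outside an event of probability $O(N^{2-A^2/2})$, by Corollary 4.2. We conclude by Cauchy-Schwarz, taking $A$ large.

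### 5.3 Strong spectral equivalence

We use the following result [BvH24, Theorem 2.6]. Let $S=S_0+\sum_aS_a$ be a symmetric $n\times n$ matrix, where $S_0$ is deterministic and the $S_a$ are independent, symmetric and centered, with $\|S_a\|\le b$. Set
$$v^2=\|\mathbb E(S-S_0)^2\|,\qquad v_*^2=\sup_{|x|=|y|=1}\mathbb E\langle x,(S-S_0)y\rangle^2.$$
Then, with probability at least $1-ne^{-t}$, the spectra of $S$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance $C(v_*t^{1/2}+b^{1/3}v^{2/3}t^{2/3}+bt)$.

**Proposition 5.3.** *Let $f$ be an odd tame array with $\|f\|_2=O(1)$, $\|f\|_\infty\le N^{1/2-c}$ for some $c>0$, and $|c_1(f)_{ij}|\le N^{-1/2}$. Let $G_f$ have independent Gaussian entries, with means $Y^{\lozenge\rm def}(f)_{ij}$ and variances $\mathbb E[f_{ij}(\sigma_{ij}\xi)^2]/N_2$. Then the Hausdorff distance between $\mathrm{sp}(Y(f))$ and $\mathrm{sp}(G_f)$ tends to zero in probability.*

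*Proof.* Set $\bar D_r=\overline{f^{(r)}}/(r!\sqrt{N_2})$ and $B_k=\mathbb E[\zeta_k^{\circ3}]\circ\bar D_3$. Then $\|B_k\|=O(1/N)$ and $\sum_kB_k=Y^{\lozenge\rm def}(f)$. We interpolate through
$$M^{(k)}=N_2^{-1/2}f[\{Z^{(k)}\}]+\sum_{l>k}B_l,\qquad M^{(N_0)}=Y(f).$$

*Step 1: independent entries.* We have $\mathbb E\|G_f\|=O(1)$, and the singular values of $G_f$ are $O(N^{-1/2})$-Lipschitz functions of standard Gaussian variables. So $\mathrm{sp}(G_f)$ is within $o(1)$, in probability, of a deterministic set $\Sigma_N\subset[0,C]$.

The matrix $M^{(0)}$ has independent entries, with the same means and variances as $G_f$. Apply the quoted theorem to the symmetric dilation of the rectangular matrix $(M^{(0)}\ \ I)$. Its spectrum consists of $0$ and the points $\pm\sqrt{1+s^2}$, for $s\in\mathrm{sp}(M^{(0)})$. Here $v=O(1)$, $v_*=O(N^{-1/2})$ and $b=O(N^{-c})$. Taking $t=3L$ shows that $\mathrm{sp}(M^{(0)})$ is also within $o(1)$ of $\Sigma_N$.

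*Step 2: a priori bounds.* Fix $k\geq 1$ and write $\zeta=\zeta_k$, $\zeta'=\zeta'_k$. The matrix $\hat Z=Z^{(k)}-\zeta=Z^{(k-1)}-\zeta'$ is independent of $(\zeta,\zeta')$. Set
$$D_r=\frac{f^{(r)}[\{\hat Z\}]}{r!\sqrt{N_2}},\qquad\hat M=D_0+\sum_{l>k}B_l.$$
Entry-wise multiplication by a matrix of rank one is multiplication by two diagonal matrices. So $\|\zeta^{\circ r}\circ A\|\le\max_{ij}|\zeta_{ij}|^r\|A\|$, and $\max_{ij}|\zeta_{ij}|\prec N^{-1/2}$.

Expand $D_r$ to first order around $Z^{(k)}$. By Lemma 4.4, the first-order term is $O_\prec(N^{-1/2}\cdot N^{1/2})$. The remainder has entries $O_\prec(1/N)$. Using Lemma 4.4 again, we get $D_r-\bar D_r=O_\prec(1)$.

By oddness $\bar D_0=\bar D_2=\bar D_4=0$, and by assumption $\|\bar D_1\|=O(1)$. Thus $\hat M$, $D_1$, $D_2$, $D_3-\bar D_3$ and $D_4$ are all $O_\prec(1)$.

*Step 3: one replacement.* Taylor's formula of order four has a remainder with entries $O_\prec(N^{-5/2})$. By Step 2,
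$$M^{(k)}-\hat M=\zeta\circ D_1+\big(\zeta^{\circ2}\circ D_2+\zeta^{\circ3}\circ\bar D_3\big)+O_\prec(N^{-3/2}).\tag{5.6}$$

For $\zeta'$, the mean $\mathbb E[\zeta'^{\circ r}]$ has rank at most one and vanishes for odd $r$. By symmetrization and the noncommutative Khintchine inequality, $(\zeta'^{\circ r}-\mathbb E\zeta'^{\circ r})\circ D_r$ is $O_\prec(N^{-r/2})$ times the largest Euclidean norm of a row or column of $D_r$. That norm is $O_\prec(1)$, including for $r=3$. Therefore
$$M^{(k-1)}-\hat M=\zeta'\circ D_1+\big(\zeta'^{\circ2}\circ D_2+B_k\big)+O_\prec(N^{-3/2}).\tag{5.7}$$

In (5.6) and (5.7), the first terms are $O_\prec(N^{-1/2})$. Given $\hat Z$, they are centered and have the same covariance. The terms in parentheses are $O_\prec(N^{-1})$ and have the same conditional mean.

*Step 4: conclusion.* Let $Q(x)=x$, or $Q(x)=-(x-\lambda)^2$ for a fixed $\lambda$, and set
$$\Psi(M)=L^{-2}\log\mathrm{Tr}\exp\big(L^2Q(MM^t)\big).$$
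This is within $1/L$ of the maximum of $Q$ on the spectrum of $MM^t$.

By Duhamel's formula and Hölder's inequality, the $r$-th derivative of $\mathrm{Tr}\,e^A$ in symmetric directions $A_1,\dots,A_r$ is at most $\prod_a\|A_a\|\cdot\mathrm{Tr}\,e^A$ in absolute value. So if $g$ has three bounded derivatives, the first three derivatives of $g\circ\Psi$ are $O(L^4(1+\|M\|)^9)$ for the operator norm. Expanding to second order at $\hat M$ and using Step 3, we get
$$\mathbb Eg(\Psi(M^{(k)}))-\mathbb Eg(\Psi(M^{(k-1)}))\prec N^{-3/2}.$$

The sum over $k$ tends to zero. Take for $g$ a bump function centered at $\max_{s\in\Sigma_N}Q(s^2)$. With $Q(x)=x$, Step 1 shows that $\|Y(f)\|\le C+1$ with high probability. With the other choice, it shows that the distances from $\lambda$ to the squares of $\mathrm{sp}(Y(f))$ and to the squares of $\Sigma_N$ differ by $o(1)$ in probability. A finite net of values of $\lambda$ completes the proof. ∎

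We now prove item 2 of Theorem 3.1. Replacing $h_{ij}(x)$ by $h_{ij}(x)-c_1(h)_{ij}x/\sigma_{ij}$, we may assume $c_1(h)=0$. Spectral equivalence follows from item 3.

Let $t=\sqrt{7L/2}$ and $f=h^{[t]}$. By (H2) and (5.2), $f$ is tame and $\|f\|_\infty\le N^{1/2-c}$. Also
$$|c_1(f)_{ij}|=|c_1(h-f)_{ij}|\le\mathbb E[\xi^2\mathbf 1_{|\xi|>t}]^{1/2}\le N^{-1/2}.$$
So Proposition 5.3 applies. By (5.4), the entries of $G_f$ and $Y^\lozenge(h)$ have means differing by $o(1/N)$ and standard deviations differing by $o(N^{-1/2})$. These two matrices can thus be coupled within $o(1)$ in operator norm.

It remains to bound $Y(h)-Y(f)$. By Corollary 4.2, the probability that it has two nonzero entries in one row or column is $O(N^3\cdot N^{-7/2})$. Let $s=\min(d^*-d,\log L)$. With probability $1-O(e^{-s})$, all the $|U_{ij}|$ are at most $t_s$, and then all entries of $Y(h)$ are $o(1)$ by Lemma 5.1. Hence $\|Y(h)-Y(f)\|\to0$ in probability. ∎

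## 6 Construction of the counterexamples

The profiles are now constant, so $U=Z$. Sections 6.1 to 6.3 prove the converse in Theorem 3.1. There we work along a subsequence on which the relevant condition fails.

### 6.1 A divergent test graph

Suppose that $d\ge\theta L$ with $\theta>0$, and take an odd $m\le d$ with $m\sim\theta L$. The leading coefficient of $p_m$ is $(m!)^{-1/2}\geq m^{-m/2}$. By (H1), $|p_m(u)|\ge(|u|/\sqrt m-2)^m$ for $|u|\ge2\sqrt m$. So there is a constant $A$ such that $|p_m(u)|\ge N$ whenever $|u|\ge A\sqrt L$.

By Corollary 4.2, each entry of $U$ lies in this range with probability at least $N^{-A^2}$. For the graph made of $2q$ parallel edges with $q>A^2$, we get $\tau_N\ge cN^{1+q-A^2}\to\infty$. The Gaussian model gives $O(N^{1-q})$.

### 6.2 An outlier

Suppose that $d\ge d^*-A$, and let $m$ be the largest odd integer below $d^*-A$. Given $B$, formula (5.1) and monotonicity show that, for every large enough constant $s$, we have $|p_m(u)|>B\sqrt{N_2}$ whenever $|u|\ge t_s$.

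The expected number of entries with $|U_{ij}|\ge t_s$ is of order $e^{-s}$. By Corollary 4.2 and Bonferroni's inequality, such an entry exists with probability at least $ce^{-s}$. Thus $\liminf\mathbb P(\|Y(p_m)\|>B)>0$ for every $B$, whereas $\|Y^\lozenge(p_m)\|$ converges to a constant.

### 6.3 A loss of variance

Suppose that $d\ge L/2-AL^{1/3}$, with $A\ge1$. Let $I$ be the set of odd integers in $[L/2-(A+1)L^{1/3},\,L/2-AL^{1/3}]$, and let $h=|I|^{-1/2}\sum_{m\in I}p_m$.

For $m\in I$ and $u-t_+\in[L^{-1/6},2L^{-1/6}]$, the number $m^{1/6}(u-2\sqrt m)$ stays in a compact subset of $(0,\infty)$. By (H4), $\phi_m(u)\ge cL^{-1/12}$. So $h^2\omega\ge c'L^{1/6}$ on this interval, and $\|h^{[t_+]}\|_2^2\le1-c'$. By Corollary 4.2,
$$\mathbb E\int x^2\,\mathrm d\mu_{Y(h^{[t_+]})}\le1-c'+o(1).$$
As in Lemma 5.2, $Y(h)-Y(h^{[t_+]})$ has rank $o(N)$. By Fatou's lemma, $\mu_{Y(h)}$ cannot converge to the limit of $\mu_{Y^\lozenge(h)}$, whose second moment is one. This completes the proof of Theorem 3.1. ∎

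### 6.4 Identification of the coupled noises

We prove the first item of Theorem 3.2. Let $h=\sum_ka_kp_{m+2k}$ be a fixed finite combination. By (H1), multiplication by $u/\sqrt m$ acts on the polynomials $p_{m+j}$, for bounded $j$, as the sum of the two shifts up to $o(1)$. Hence for every integer $q\geq 0$,
$$\int\Big(\frac u{\sqrt m}\Big)^qh(u)^2\omega(u)\,\mathrm du\longrightarrow\frac1{2\pi}\int_0^{2\pi}(2\cos x)^q\Big|\sum_ka_ke^{2\mathrm ikx}\Big|^2\mathrm dx.$$
The limiting measure is compactly supported and has no atom, so the convergence extends to indicators of intervals. Since $t_\pm/\sqrt m\to2\sin\alpha$, we obtain $\|h^{[t_+]}-h^{[t_-]}\|_2\to0$ and
$$\|h^{[t_-]}\|_2^2\longrightarrow\frac1\pi\int_{\pi/2-\alpha}^{\pi/2+\alpha}\Big|\sum_ka_ke^{2\mathrm ikx}\Big|^2\mathrm dx=\sum_{k,l}a_ka_lS(k-l).$$

By polarization, the inner products of the truncations $p_{m+2k}^{[t_-]}$ converge to $S(k-l)$. For $j=1,3$, orthogonality gives
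$$|c_j(h^{[t_-]})|\le\|h\|_2\,\mathbb E[p_j(\xi)^2\mathbf 1_{|\xi|>t_-}]^{1/2}\to0.$$
Lemma 5.2 and Proposition 4.5 now give both assertions. ∎

### 6.5 A chaos that is not Gaussian

For the second item we concentrate the variance on values that occur about once per row. Let $d=\lfloor\theta L\rfloor$, and define $v>0$ by $\omega(v)=\sqrt L/N$. Then $v/\sqrt d\to\sqrt{2/\theta}<2$. Let $h$ be the odd polynomial of norm one given by
$$h(u)\sqrt{\omega(u)}=\frac{\mathcal K_d(u,v)-\mathcal K_d(u,-v)}{\sqrt{2\mathcal K_d(v,v)-2\mathcal K_d(v,-v)}}.$$
By (H5), $\varrho/\sqrt L$ has a positive limit, and the terms involving $-v$ are $O(1)$ for $u\ge0$. So there are constants $b_1,b_2>0$ such that, locally uniformly in $s$,
$$\frac1N\,h(v+s/\varrho)^2\longrightarrow b_1e^{b_2s}\Big(\frac{\sin\pi s}{\pi s}\Big)^2.\tag{6.1}$$

With high probability $Y(h)=Y(h^{[3\sqrt L]})$. By Corollary 4.2, the latter has expected squared Frobenius norm at most $(1+o(1))N_1$. Thus $\|Y(h)\|_F^2/N$ is bounded in probability, and $\mathbb E\mu_{Y(h)}$ is tight.

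Fix $A>0$. The limit in (6.1) is unbounded. So there is an interval $J$, of length of order $L^{-1/2}$, on which $|h|\ge2A\sqrt{N_2}$ and for which $Nq_J$ converges in $(0,1/2)$.

Let $r$ count the entries with $|U_{ij}|\in J$ that are the only such entry in their row and in their column. By Corollary 4.2,
$$\mathbb Er\ge(1+o(1))N_1N_2\,(q_J-Nq_J^2)\ge cN.$$
Since $r\le N$, we have $r\ge cN/2$ with probability at least $c/2$. For a large constant $C$, this holds together with $\|Y(h)\|_F^2\le CN$ with probability at least $c/4$.

Pair $Y(h)$ with the signed partial permutation matrix supported on these $r$ entries. By von Neumann's trace inequality, the $r$ largest singular values sum to at least $2Ar$. Those exceeding $A$ therefore sum to at least $Ar$. By Cauchy-Schwarz, there are at least $A^2r^2/\|Y(h)\|_F^2$ of them. Hence
$$\liminf_{N\to\infty}\mathbb E\mu_{Y(h)}\big((A,\infty)\big)>0\qquad\text{for every }A,$$
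and all limit points have unbounded support.

Finally, consider $(a_NU^{\rm Gau}+b_NG_3)/\sqrt{N_2}$. After division by $\sqrt{a_N^2+b_N^2}$, it has bounded norm and the second moment of its singular value distribution tends to one. If $(a_N,b_N)$ is bounded along a subsequence, the corresponding limits are compactly supported. Otherwise a positive mass escapes to infinity. Neither case is compatible with $Y(h)$, which completes the proof of Theorem 3.2. ∎
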